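# Constrained Bilevel Reinforcement Learning via One-Sided Inequalities: A Short Proof of the End-to-End Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the end-to-end guarantee of Saxena and Aggarwal for constrained bilevel reinforcement learning. The guarantee combines upper-level stationarity with lower-level reward and feasibility bounds, using $\widetilde{\mathcal O}(\delta_\ell^{-6}\epsilon_o^{-2})$ environment transitions. Our main observation is that the first-order remainder of the training likelihood ratio has mean zero, so it suffices to bound it from below. The inequality $t\ge1+\log t$ reduces this task to a calculation for one random sign. The gradient formula and the descent inequality then follow together, with the original constant and without differentiating under an expectation. At the lower level, mixing with the Slater policy replaces strong duality, and a pathwise inequality replaces the noise analysis of the critic. The algorithm and its parameter choices are unchanged, and the topological and density assumptions on the environment are no longer needed.

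## 1 Introduction

In bilevel reinforcement learning (RL), an upper-level variable shapes the problem that an agent solves and is judged by the resulting policy. When the agent must also respect a safety or resource budget, the lower level is a constrained Markov decision process (CMDP). Its solution may be nonunique and may jump as the upper-level variable moves, which obstructs the usual hypergradient formulas.

Saxena and Aggarwal (2026), cited below as [SA], address this by minimizing the expected upper loss of the policy that a fixed stochastic algorithm returns. That algorithm sees rewards and constraint values only through random signs, so the upper-level variable influences training only through the probabilities of these signs. Their main result, Theorem 3 of [SA], bounds the stationarity error, reward gap, constraint violation and sample complexity of the resulting method.

The proof in [SA] passes through sixteen lemmas, and its effort is concentrated in three places. The upper objective is differentiated twice under an expectation over traces of random length, using two domination arguments and a mollification. Feasibility is derived from strong duality, which is proved through tightness, Prokhorov's theorem and a separating hyperplane. The critic is controlled by a noise decomposition followed by a mean-square error recursion.

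We prove the same theorem with four short lemmas, replacing each of these three parts.

- **One expansion for the gradient and the descent inequality.** A lower bound on the likelihood ratio gives a first-order expansion of the upper objective with a quadratic remainder. This identifies the gradient and is also exactly the inequality that stochastic gradient descent (SGD) needs.
- **Feasibility without duality.** We mix the returned policy with the Slater policy until the constraint holds, and then apply the definition of the optimal value. No optimal multiplier appears.
- **A critic bound without noise analysis.** Only the bias and the second moment of the critic are needed. The second moment follows from a one-line inequality that holds for every sample.

The remaining steps are standard and agree in substance with [SA]. We prove them as well and invoke no lemma of [SA].

## 2 Related Work

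### 2.1 Bilevel Reinforcement Learning and Likelihood Ratios

The formulation, algorithm and end-to-end theorem studied here are due to [SA], whose proof is the only earlier one we know. Saxena, Gaur and Aggarwal (2026) and Gaur, Saxena and Aggarwal (2026) obtain $\widetilde{\mathcal O}(\epsilon^{-2})$ sample complexity in bilevel RL for different algorithms and objectives.

Score-function gradients are classical (Williams, 1992), and their variance is routinely bounded by orthogonality of the score increments (Papini et al., 2019; [SA]). Applying $t\ge1+\log t$ to a likelihood ratio is a known way to construct surrogate objectives in policy search (Dayan and Hinton, 1997; Le Roux, 2016). We combine it with the device behind Scheffé's lemma (Scheffé, 1947): the positive and negative parts of a centered variable have equal means. The final SGD argument is that of Ghadimi and Lan (2013).

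### 2.2 Constrained Reinforcement Learning

The potential argument for natural policy gradient comes from Agarwal et al. (2021) and was adapted to CMDPs by Ding et al. (2022). Mondal and Aggarwal (2024) observed that only the critic's bias enters at first order. We use these ideas with a joint primal–dual potential, as is customary for saddle-point problems (Nemirovski et al., 2009).

Our two lower-level replacements also use classical tools. Mixing with a Slater point is a standard source of error bounds (Robinson, 1975), and averaged occupancy measures are known to be realized by stationary policies (Altman, 1999). The critic inequality is the energy inequality for the least-mean-squares filter (Hassibi et al., 1996), taken with comparator zero.

## 3 Problem Formulation

### 3.1 Reinforcement Learning and Constrained MDPs

Fix a measurable state space $\mathcal S$, an action space $\mathcal A$, a transition kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. The upper-level variable $v=(x,y)\in\mathbb R^{d_v}$ enters only the reward $r(s,a;x)$ and the constraint signal $c(s,a;y)$. Policies are stationary and randomized, and all functions are jointly measurable. For $f\in\{r,c\}$, let

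$$
J_f(\pi;v)=\mathbb E_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t),\qquad
J_r^\star(v)=\max_\pi\{J_r(\pi;v):J_c(\pi;v)\ge0\}.
$$

We omit $v$ when it is fixed. For a parameterized policy $\pi_\theta$, $\theta\in\mathbb R^{d_\theta}$, we write $J_f(\theta)=J_f(\pi_\theta)$ and $\psi_\theta=\nabla_\theta\log\pi_\theta$.

Let $V_f^\pi$ and $A_f^\pi$ be the value and advantage functions, and let $\nu^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}_\pi(s_t,a_t)$ be the occupancy measure. The performance-difference identity (Kakade and Langford, 2002) states that, for bounded $f$,

$$
J_f(\pi)-J_f(\pi')=\frac{\mathbb E_{\nu^\pi}[A_f^{\pi'}]}{1-\gamma}.\tag{1}
$$

Indeed, $A_f^{\pi'}(s_t,a_t)$ is the conditional mean of $f(s_t,a_t)+\gamma V_f^{\pi'}(s_{t+1})-V_f^{\pi'}(s_t)$, and the value terms telescope in the discounted sum along a trajectory of $\pi$.

### 3.2 Approximate Constrained Bilevel Reinforcement Learning

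The *trace* $Z$ lists all random draws in one run of the lower-level algorithm. Its law is $P_v$, and the run returns a parameter $\theta(Z)$. Given an upper loss $G$, the goal is to minimize

$$
\Phi(v)=\mathbb E_{Z\sim P_v}[G(v,\theta(Z))].
$$

This is the function denoted by $\Phi_{\epsilon_\ell}$ in [SA].

## 4 Algorithmic Approach

This section recalls the algorithm of [SA] and states our expansion of $\Phi$. Assumptions are numbered as in [SA]. None of the constants or tuning parameters depends on $v$.

### 4.1 Randomized Binary Encoding

**Assumption 1 (Signal regularity).** Uniformly in all arguments,

$$
|r|\le R,\quad\|\nabla_xr\|\le R_1,\quad\|\nabla_x^2r\|\le R_2,\qquad
|c|\le C,\quad\|\nabla_yc\|\le C_1,\quad\|\nabla_y^2c\|\le C_2,
$$

for positive constants $R,R_1,R_2,C,C_1,C_2$.

Whenever a signal is queried at a state–action pair, let $u(v)$ be its normalized value, $r/R$ or $c/C$. A fresh sign $B$ is drawn with probabilities

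$$
q(b;v)=\frac{2+b\,u(v)}4,\qquad b\in\{-1,+1\}.\tag{2}
$$

The learner receives only $\tilde r=2RB$ or $\tilde c=2CB$. The conditional mean of this value is the original signal.

### 4.2 Lower-Level Primal-Dual Natural Policy Gradient

**Assumption 2 (Uniform Slater condition).** For some $\underline c>0$, every $v$ has a policy $\pi_{\rm sl}$ with $J_c(\pi_{\rm sl};v)\ge\underline c$.

Fix $\lambda_{\max}\ge4R/((1-\gamma)\underline c)$. An *oracle call* at $(\theta,\lambda)$ draws independent horizons $T_0,T_Q,T_V$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. It then generates three rollouts of $\pi_\theta$ with fresh randomness.

1. The first starts from $\rho$ and covers times $0,\dots,T_0$. Let $\widehat J$ be its sum of $\tilde c$, and let $(\hat s,\hat a)$ be its last pair.
2. The second starts from $(\hat s,\hat a)$ and covers times $0,\dots,T_Q$. Let $\widehat Q$ be its sum of $\tilde r+\lambda\tilde c$.
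3. The third starts from $\hat s$ with a fresh action and covers times $0,\dots,T_V$. Let $\widehat V$ be its sum of $\tilde r+\lambda\tilde c$.

The call returns $\widehat J$, $\hat\psi=\psi_\theta(\hat s,\hat a)$ and $Y=(\widehat Q-\widehat V)/(1-\gamma)$.

A *lower-level run* starts from a fixed $\theta_0$ and from $\lambda_0=0$. In iteration $k=0,\dots,K-1$, it sets $\omega_0=0$ and takes $N$ critic steps, each using a new call at $(\theta_k,\lambda_k)$:

$$
\omega_{n+1}=\omega_n-\beta(\hat\psi^\top\omega_n-Y)\hat\psi.\tag{3}
$$

It then sets $\widehat\omega_k=\omega_N$, obtains $\widehat J$ from one further call, and updates

$$
\theta_{k+1}=\theta_k+\eta\widehat\omega_k,\qquad
\lambda_{k+1}=\Pi_{[0,\lambda_{\max}]}[\lambda_k-\zeta\widehat J].
$$

The output is $\theta(Z)=\theta_{\hat k}$, where $\hat k$ is independent and uniform on $\{0,\dots,K-1\}$. Thus $Z$ consists of horizons, states, actions, signs and $\hat k$. Every iterate is a function of the earlier draws, and this function does not involve $v$.

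Put $Q_\ell=K(N+1)/(1-\gamma)$. Since $\mathbb E[T+1]=1/(1-\gamma)$, a run uses in expectation $2Q_\ell$ reward signs, $3Q_\ell$ constraint signs and at most $3Q_\ell$ transitions.

### 4.3 Training-Distribution Score

Let $B_j$ be the $j$-th sign of a run, and let $q_j$ be its conditional law (2). The score of the run is

$$
S=S(Z;v)=\sum_j\nabla_v\log q_j(B_j;v).
$$

**Assumption 3 (Upper-objective regularity).** The loss $G$ takes values in an interval $[G_{\min},G_{\max}]$ of length $\Delta_G$. It satisfies $\|\nabla_vG\|\le L_{G,0}$ and $\|\nabla_\theta G\|\le M_G$, and $\nabla_vG$ is $L_G$-Lipschitz in $v$. Fresh unbiased samples $\widehat\nabla_vG$ and $\widehat\nabla_\theta G$ are available, with variances at most $\sigma_v^2$ and $\sigma_\theta^2$.

We use the same constants as [SA]:

$$
\bar I=\frac{Q_\ell}3\left(\frac{2R_1^2}{R^2}+\frac{3C_1^2}{C^2}\right),\qquad
\bar J=3\bar I+Q_\ell\left(\frac{2R_2}R+\frac{3C_2}C\right),
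$$

$$
L_\Phi=L_G+2L_{G,0}\sqrt{\bar I}+\frac{\Delta_G}2(\bar I+\bar J).
$$

**Theorem 1 (Training-distribution expansion).** *Under Assumptions 1 and 3, let $g(v)=\mathbb E_v[\nabla_vG(v,\theta(Z))+G(v,\theta(Z))S]$. For all $v,h\in\mathbb R^{d_v}$,*

$$
|\Phi(v+h)-\Phi(v)-h^\top g(v)|\le\frac{L_\Phi}2\|h\|^2.\tag{4}
$$

*In particular, $\Phi$ is differentiable and $\nabla\Phi=g$.*

The proof is in Appendix B.

### 4.4 Stochastic Upper-Level Gradient

After a run at $v$, set $d=\theta(Z)-\theta_0$ and $B_G=\max\{1,\lceil\|d\|^2\rceil\}$. With independent $U_m\sim\mathrm{Unif}[0,1]$ and fresh gradient samples, form

$$
\widehat\delta_G=\frac1{B_G}\sum_{m=1}^{B_G}\big\langle\widehat\nabla_\theta G(v,\theta_0+U_md),d\big\rangle,\qquad
\widehat g(v)=\widehat\nabla_vG(v,\theta(Z))+\widehat\delta_G\,S.\tag{5}
$$

**Algorithm 1 (Constrained bilevel RL, [SA]).**

1. Starting from $v_0$, for $t=0,\dots,T_o-1$, make a fresh lower-level run at $v_t$ and set $v_{t+1}=v_t-\alpha\widehat g(v_t)$.
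2. Draw an independent uniform index $\hat t\in\{0,\dots,T_o-1\}$ and set $v_{\rm out}=v_{\hat t}$.
3. Return $v_{\rm out}$ and the output $\theta_{\rm out}$ of a fresh lower-level run at $v_{\rm out}$.

## 5 Convergence Analysis

We state the lower-level guarantee, then the upper-level guarantee, and then their combination. Section 5.5 outlines the argument, and the appendices contain the complete proofs.

### 5.1 Remaining Assumptions

**Assumption 4 (Finite actions).** The set $\mathcal A$ is finite.

Assumption 4 of [SA] also requires a closed Euclidean state space, Lebesgue densities, a weakly continuous kernel and signals that are continuous in the state. We use none of these conditions.

**Assumption 5 (Policy regularity).** Every $\pi_\theta$ has full support, and $\pi_{\theta_0}(a\mid s)\ge p_0>0$. For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is $L_\pi$-Lipschitz and has norm at most $G_\pi$.

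**Assumption 6 (Fisher non-degeneracy).** For some $\mu_F>0$ and all $\theta$, we have $F(\theta):=\mathbb E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]\succeq\mu_FI$.

Write $A_{\theta,\lambda}=A_r^{\pi_\theta}+\lambda A_c^{\pi_\theta}$. The least-squares coefficient of $A_{\theta,\lambda}/(1-\gamma)$ on the features $\psi_\theta$ is

$$
\omega^\star_{\theta,\lambda}=\frac{F(\theta)^{-1}\,\mathbb E_{\nu^{\pi_\theta}}[A_{\theta,\lambda}\psi_\theta]}{1-\gamma}.
$$

As noted in [SA], this equals the natural gradient $F(\theta)^{-1}\nabla_\theta(J_r+\lambda J_c)$, by the policy-gradient theorem (Sutton et al., 1999).

**Assumption 7 (Compatible-function approximation).** For every $v$, an optimal policy $\pi^\star$ of the CMDP satisfies, for all $\theta$ and all $\lambda\in[0,\lambda_{\max}]$,

$$
\mathbb E_{\nu^{\pi^\star}}\Big[\big(\psi_\theta^\top\omega^\star_{\theta,\lambda}-A_{\theta,\lambda}/(1-\gamma)\big)^2\Big]\le\epsilon_{\rm bias}.
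$$

The proof uses the policy $\pi^\star$ named in this assumption. Remark 1 in Appendix A shows that an optimal policy always exists, so naming one imposes no extra condition.

### 5.2 Lower-Level Convergence

Define

$$
C_J^2=\frac{8C^2}{(1-\gamma)^2},\qquad W^2=\frac{32(R+\lambda_{\max}C)^2}{\mu_F(1-\gamma)^4}.
$$

Let $R_\omega>0$ be any bound on $\|\omega^\star_{\theta,\lambda}\|$ that is uniform in $(v,\theta,\lambda)$. Lemma 2 shows that $R_\omega=W$ is admissible.

**Theorem 2 (Approximate lower-level response guarantee).** *Let Assumptions 1, 2 and 4–7 hold. For fixed $\eta_0,\zeta_0>0$ and $0<\beta\le G_\pi^{-2}$, take*

$$
\eta=\frac{\eta_0}{\sqrt K},\qquad\zeta=\frac{\zeta_0}{\sqrt K},\qquad N\ge\max\left\{1,\frac{\log(R_\omega\sqrt K)}{\beta\mu_F}\right\}.
$$

*Then, for every $v$,*

$$
\mathbb E_v[J_r^\star-J_r(\theta(Z))]\le\sqrt{\epsilon_{\rm bias}}+\frac{C_r}{\sqrt K},\qquad
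\mathbb E_v[-J_c(\theta(Z))]\le\frac{2\sqrt{\epsilon_{\rm bias}}}{\lambda_{\max}}+\frac{C_c}{\sqrt K},
$$

*where*

$$
C_r=G_\pi+\frac{L_\pi\eta_0W^2+\zeta_0C_J^2}2+\frac{\log(1/p_0)}{\eta_0},\qquad
C_c=\frac{2C_r}{\lambda_{\max}}+\frac{\lambda_{\max}}{\zeta_0}.
$$

The proof is in Appendix A. The condition $\beta\le G_\pi^{-2}$ is one of the two restrictions on $\beta$ in [SA], so every stepsize allowed there is covered.

### 5.3 Upper-Level Stationarity

As in [SA], put

$$
V_\theta=M_G^2+\sigma_\theta^2,\qquad V_\Phi=2(L_{G,0}^2+\sigma_v^2)+2(\Delta_G^2+V_\theta)\bar I,
$$

and let $\bar L=\max\{1,L_\Phi\}$ and $\bar V=\max\{1,V_\Phi\}$.

**Lemma 1 (Upper-level stationarity).** *Let Assumptions 1 and 3 hold, and let $\epsilon_o\in(0,1]$. With*

$$
\alpha=\frac{\epsilon_o}{\bar L\bar V},\qquad T_o=\max\left\{1,\left\lceil\frac{2\Delta_G\bar L\bar V}{\epsilon_o^2}\right\rceil\right\},
$$

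*Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(v_{\rm out})\|^2\le\epsilon_o$.*

The proof is in Appendix C.1.

### 5.4 End-to-End Constrained Bilevel Guarantee

**Theorem 3 (End-to-end guarantee; Theorem 3 of [SA]).** *Let Assumptions 1–7 hold, and let $\delta_\ell,\epsilon_o\in(0,1]$. Run Algorithm 1 with $K=\lceil\delta_\ell^{-2}\rceil$ and the parameters of Theorem 2 and Lemma 1. Put $\epsilon_\ell=\max\{\sqrt{\epsilon_{\rm bias}},\delta_\ell\}$. Then*

$$
\begin{aligned}
\mathbb E\|\nabla\Phi(v_{\rm out})\|^2&\le\epsilon_o,\\
\mathbb E[J_r^\star(v_{\rm out})-J_r(\theta_{\rm out};v_{\rm out})]&\le(1+C_r)\,\epsilon_\ell,\\
\mathbb E[-J_c(\theta_{\rm out};v_{\rm out})]&\le(2/\lambda_{\max}+C_c)\,\epsilon_\ell.
\end{aligned}
$$

*If $N$ is the smallest admissible integer and each sample of a gradient of $G$ costs at most $2H$ transitions, then the expected total number of transitions, for fixed problem constants, is*

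$$
N_{\rm env}=\mathcal O\big(\delta_\ell^{-6}\epsilon_o^{-2}\log^3(e/\delta_\ell)\big).
$$

*For $\delta_\ell=\epsilon_o=\epsilon$, this is $\widetilde{\mathcal O}(\epsilon^{-8})$.*

The proof is in Appendix C.2.

### 5.5 Proof Sketch of the End-to-End Guarantee

**Step 1: Controlling the Lower-Level Response.** Let $\mathcal E_r$ be the expected reward gap and $\mathcal E_c$ the expected signed constraint violation. One potential bounds $\mathcal E_r+\lambda\mathcal E_c$ for every $\lambda\in[0,\lambda_{\max}]$. The choice $\lambda=0$ gives the reward bound. Mixing with the Slater policy shows that a violation $\mathcal E_c>0$ can raise the reward at most $\lambda_{\max}\mathcal E_c/2$ above the optimum. The choice $\lambda=\lambda_{\max}$ therefore gives feasibility.

**Step 2: Linearizing the Training Distribution.** Write $dP_{v+h}/dP_v=1+h^\top S+\xi$. The remainder $\xi$ has mean zero, so its $L^1$ norm is twice the mean of its negative part. The inequality $t-1\ge\log t$ bounds $\xi$ from below by a sum with one term per sign. This gives $\mathbb E|\xi|=\mathcal O(Q_\ell\|h\|^2)$, and Theorem 1 follows.

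**Step 3: Composing the Interaction Complexity.** Both $L_\Phi$ and $V_\Phi$ are $\mathcal O(Q_\ell)$. Hence SGD takes $\mathcal O(Q_\ell^2\epsilon_o^{-2})$ steps, each of expected cost $\mathcal O(Q_\ell)$, where $Q_\ell=\widetilde{\mathcal O}(\delta_\ell^{-2})$.

## 6 Conclusion

The end-to-end guarantee of [SA] follows from standard telescoping arguments and three elementary inequalities: a lower bound on a likelihood ratio, a comparison with a feasible mixture, and an energy bound for the critic. The proof keeps the original algorithm, upper-level constants, approximation floor and sample complexity. It also applies to arbitrary measurable state spaces and to a wider range of critic stepsizes.

## References

- A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22, 2021.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
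- P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation* 9, 1997.
- D. Ding, K. Zhang, J. Duan, T. Başar and M. Jovanović. Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs. arXiv:2206.02346, 2022.
- M. Gaur, N. Saxena and V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500, 2026.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.
- B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44, 1996.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
- N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.
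- W. U. Mondal and V. Aggarwal. Sample-efficient constrained reinforcement learning with general parameterization. *NeurIPS*, 2024. arXiv:2405.10624.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 2009.
- M. Papini, M. Pirotta and M. Restelli. Smoothing policies and safe policy gradients. arXiv:1905.03231, 2019.
- S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control* 13, 1975.
- [SA] N. Saxena and V. Aggarwal. Constrained bilevel reinforcement learning via approximate lower-level responses. arXiv:2602.00282, 2026.
- N. Saxena, M. Gaur and V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849, 2026.
- H. Scheffé. A useful convergence theorem for probability distributions. *Ann. Math. Statist.* 18, 1947.
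- R. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS*, 1999.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

## A Proof of Theorem 2

Throughout this appendix, $v$ is fixed and the hypotheses of Theorem 2 hold.

### A.1 Supporting Lemmas for Theorem 2

**Lemma 2 (Oracle and critic moments).** *Fix $\theta$ and $\lambda\in[0,\lambda_{\max}]$, and write $\omega^\star=\omega^\star_{\theta,\lambda}$. Then $\mathbb E\widehat J=J_c(\theta)$, $\mathbb E\widehat J^2\le C_J^2$ and $\|\omega^\star\|\le W$. The iterates (3) satisfy*

$$
\|\mathbb E\omega_n-\omega^\star\|\le e^{-\beta\mu_Fn}\|\omega^\star\|,\qquad\mathbb E\|\omega_n\|^2\le W^2.
$$

*Proof.* The encoded signals are conditionally unbiased, and each horizon is drawn independently with $\mathbb P(T\ge t)=\gamma^t$. Therefore

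$$
(\hat s,\hat a)\sim\nu^{\pi_\theta},\qquad\mathbb E\widehat J=J_c(\theta),\qquad\mathbb E[Y\mid\hat s,\hat a]=\frac{A_{\theta,\lambda}(\hat s,\hat a)}{1-\gamma}.
$$

Since $|\tilde r|=2R$, $|\tilde c|=2C$ and $\mathbb E(T+1)^2\le2/(1-\gamma)^2$, we also have $\mathbb E\widehat J^2\le C_J^2$ and $\mathbb EY^2\le\mu_FW^2$.

Each call is independent of the current $\omega_n$, so

$$
\mathbb E\omega_{n+1}-\omega^\star=(I-\beta F(\theta))(\mathbb E\omega_n-\omega^\star).
$$

The bias bound follows because $\beta\mu_FI\preceq\beta F(\theta)\preceq I$.

For the second moment, put $p=\hat\psi^\top\omega_n$. Since $\beta\|\hat\psi\|^2\le1$, every sample satisfies

$$
\|\omega_{n+1}\|^2\le\|\omega_n\|^2-2\beta p(p-Y)+\beta(p-Y)^2=\|\omega_n\|^2+\beta(Y^2-p^2).
$$

Assumption 6 gives $\mathbb Ep^2\ge\mu_F\mathbb E\|\omega_n\|^2$. Hence

$$
\mathbb E\|\omega_{n+1}\|^2\le(1-\beta\mu_F)\,\mathbb E\|\omega_n\|^2+\beta\mu_FW^2,
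$$

and induction from $\omega_0=0$ proves the bound. Finally, $\|\omega^\star\|=\lim_n\|\mathbb E\omega_n\|\le W$. ∎

Write $\mathcal E_r=\mathbb E_v[J_r^\star-J_r(\theta(Z))]$ and $\mathcal E_c=\mathbb E_v[-J_c(\theta(Z))]$.

**Lemma 3 (Mixing with the Slater policy).** *If $\mathcal E_c>0$, then $\mathcal E_r\ge-\lambda_{\max}\mathcal E_c/2$.*

*Proof.* Using an independent coin, let the random policy $\tilde\pi$ equal $\pi_{\theta(Z)}$ with probability $\underline c/(\underline c+\mathcal E_c)$ and $\pi_{\rm sl}$ otherwise. Then $\mathbb EJ_c(\tilde\pi)\ge0$.

Let $\bar\nu=\mathbb E\nu^{\tilde\pi}$, and let $\bar\pi$ be the conditional law of the action given the state under $\bar\nu$. It exists because $\mathcal A$ is finite. Since $\sum_a\bar\pi(a\mid s)A_f^{\bar\pi}(s,a)=0$ for every $s$, averaging (1) gives

$$
\mathbb EJ_f(\tilde\pi)-J_f(\bar\pi)=\frac{\mathbb E_{\bar\nu}[A_f^{\bar\pi}]}{1-\gamma}=0,\qquad f\in\{r,c\}.
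$$

Thus $\bar\pi$ is feasible, and so $\mathbb EJ_r(\tilde\pi)=J_r(\bar\pi)\le J_r^\star$. After multiplication by $\underline c+\mathcal E_c$, this reads

$$
\underline c\,\mathcal E_r+\mathcal E_c\,\big(J_r^\star-J_r(\pi_{\rm sl})\big)\ge0.
$$

The claim follows from $J_r^\star-J_r(\pi_{\rm sl})\le2R/(1-\gamma)\le\underline c\,\lambda_{\max}/2$. ∎

### A.2 Proof of Theorem 2

Write $\nu^\star=\nu^{\pi^\star}$ and $\omega_k^\star=\omega^\star_{\theta_k,\lambda_k}$. Let $\mathbb E_k$ condition on the history before iteration $k$. For a fixed $\lambda\in[0,\lambda_{\max}]$, define

$$
\Psi_k=\frac{\mathbb E_{\nu^\star}[-\log\pi_{\theta_k}(a\mid s)]}{\eta}+\frac{(\lambda_k-\lambda)^2}{2\zeta}\ \ge0.
$$

This potential is integrable, because $\log\pi_\theta$ is Lipschitz in $\theta$ and $\theta_k$ is integrable by Lemma 2.

The $L_\pi$-smoothness of $\log\pi_\theta$, the nonexpansiveness of the projection and Lemma 2 give

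$$
\mathbb E_k\Psi_{k+1}-\Psi_k\le-\mathbb E_{\nu^\star}[\psi_{\theta_k}]^\top\mathbb E_k\widehat\omega_k-(\lambda_k-\lambda)J_c(\theta_k)+\frac{L_\pi\eta W^2+\zeta C_J^2}2.\tag{6}
$$

By Lemma 2 and the choice of $N$, replacing $\mathbb E_k\widehat\omega_k$ with $\omega_k^\star$ changes the right-hand side by at most $G_\pi/\sqrt K$. Next we apply Assumption 7 with the Cauchy–Schwarz inequality, followed by (1) and $\lambda_kJ_c(\pi^\star)\ge0$:

$$
\mathbb E_{\nu^\star}[\psi_{\theta_k}^\top\omega_k^\star]\ge\frac{\mathbb E_{\nu^\star}[A_{\theta_k,\lambda_k}]}{1-\gamma}-\sqrt{\epsilon_{\rm bias}}\ge J_r^\star-J_r(\theta_k)-\lambda_kJ_c(\theta_k)-\sqrt{\epsilon_{\rm bias}}.
$$

On substitution in (6), the terms containing $\lambda_k$ cancel, leaving

$$
J_r^\star-J_r(\theta_k)-\lambda J_c(\theta_k)\le\Psi_k-\mathbb E_k\Psi_{k+1}+\sqrt{\epsilon_{\rm bias}}+\frac{2G_\pi+L_\pi\eta_0W^2+\zeta_0C_J^2}{2\sqrt K}.
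$$

Take expectations and average over $k$. Since $\Psi_K\ge0$ and $\Psi_0\le\log(1/p_0)/\eta+\lambda^2/(2\zeta)$,

$$
\mathcal E_r+\lambda\mathcal E_c\le\sqrt{\epsilon_{\rm bias}}+\frac{C_r+\lambda^2/(2\zeta_0)}{\sqrt K}.\tag{7}
$$

The case $\lambda=0$ is the reward bound. The constraint bound is immediate if $\mathcal E_c\le0$. Otherwise, take $\lambda=\lambda_{\max}$. By Lemma 3, the left-hand side of (7) is then at least $\lambda_{\max}\mathcal E_c/2$, and dividing by $\lambda_{\max}/2$ completes the proof. ∎

**Remark 1 (Existence of an optimal policy).** The proof above does not use this remark, which shows that Assumptions 1, 2 and 4 already force the optimum to be attained.

Let $\nu^{\rm unif}$ be the occupancy measure of the uniform policy. The first $n$ state–action pairs under any policy have density at most $|\mathcal A|^n$ relative to those under the uniform policy. Hence $\nu^\pi(E)\le|\mathcal A|^n\nu^{\rm unif}(E)+\gamma^n$ for all $\pi$, $n$ and measurable $E$. The densities $d\nu^\pi/d\nu^{\rm unif}$ therefore exist and are uniformly integrable.

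By the Dunford–Pettis criterion, every uniformly integrable sequence on a probability space has a subsequence that converges weakly in $L^1$ (Kallenberg, 2002, Chapter 4). So there is a maximizing sequence of feasible policies $\pi_i$ whose occupancy measures converge, against every bounded measurable function, to a probability measure $\bar\nu$. Define $\bar\pi$ from $\bar\nu$ as in Lemma 3. By (1), $J_f(\pi_i)-J_f(\bar\pi)\to\mathbb E_{\bar\nu}[A_f^{\bar\pi}]/(1-\gamma)=0$ for $f\in\{r,c\}$. Thus $\bar\pi$ is feasible and optimal.

## B Proof of Theorem 1

In this appendix, $v$ and $h$ are fixed, expectations are under $P_v$, and $z^\pm=\max\{\pm z,0\}$.

### B.1 Supporting Lemma for Theorem 1

**Lemma 4 (Linearization of the likelihood ratio).** *Under Assumption 1, $\mathbb ES=0$ and $\mathbb E\|S\|^2\le\bar I$. Moreover,*

$$
\frac{dP_{v+h}}{dP_v}=1+h^\top S+\xi,\qquad\text{where}\qquad\mathbb E\xi^+=\mathbb E\xi^-\le\frac{\bar I+\bar J}4\|h\|^2.
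$$

*Proof.* **One sign.** Condition on everything drawn before a given sign $B$. Let $(\kappa_1,\kappa_2)$ equal $(R_1/R,R_2/R)$ for a reward sign and $(C_1/C,C_2/C)$ for a constraint sign. Write $q=q(b;v)$ and $q'=q(b;v+h)$. By (2), the two sign probabilities lie in $[1/4,3/4]$ and sum to one. At every parameter value, therefore,

$$
\sum_b\frac1q\le\frac{16}3,\qquad\|\nabla q\|\le\frac{\kappa_1}4,\qquad\|\nabla^2q\|\le\frac{\kappa_2}4.
$$

The score increment $\nabla q/q$ thus has conditional mean $\sum_b\nabla q=0$ and conditional second moment $\sum_b\|\nabla q\|^2/q\le\kappa_1^2/3$.

Put $e(b)=\log(q'/q)-h^\top\nabla q/q$. The inequality $\log t\ge1-1/t$ and Taylor's theorem give

$$
q\,e(b)\ \ge\ (q'-q-h^\top\nabla q)-\frac{(q'-q)^2}{q'}\ \ge\ -\left(\frac{\kappa_2}8+\frac{\kappa_1^2}{16q'}\right)\|h\|^2.
$$

Summing negative parts over $b=\pm1$, we obtain

$$
\mathbb E[e(B)^-\mid\text{past}]\le\left(\frac{\kappa_2}4+\frac{\kappa_1^2}3\right)\|h\|^2.\tag{8}
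$$

**The whole run.** The horizons are independent and their law does not involve $v$, so we may draw them all first. Given the horizons, the run is a finite sequence of draws in which the positions and types of the signs are fixed. The expected sign counts from Section 4.2 give

$$
\mathbb E\sum_j\kappa_{1,j}^2=3\bar I,\qquad\mathbb E\sum_j\kappa_{2,j}=\bar J-3\bar I.
$$

Given the horizons, the score increments are bounded martingale differences and hence orthogonal. Averaging over the horizons gives $\mathbb E\|S\|^2\le\bar I$ and $\mathbb ES=0$.

The iterates are functions of the earlier draws alone. Consequently, the signs are the only draws whose conditional laws depend on $v$, and

$$
\Lambda:=\frac{dP_{v+h}}{dP_v}=\prod_j\frac{q_j(B_j;v+h)}{q_j(B_j;v)}.
$$

Since $\mathbb E\Lambda=1$ and $\mathbb ES=0$, the remainder $\xi=\Lambda-1-h^\top S$ has mean zero. Thus $\mathbb E\xi^+=\mathbb E\xi^-$. Finally,

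$$
\xi\ \ge\ \log\Lambda-h^\top S=\sum_je_j(B_j),
$$

so $\xi^-\le\sum_je_j(B_j)^-$. By (8),

$$
\mathbb E\xi^-\le\left(\frac{\bar J-3\bar I}4+\bar I\right)\|h\|^2=\frac{\bar I+\bar J}4\|h\|^2.\qquad∎
$$

### B.2 Proof of Theorem 1

Abbreviate $G_w=G(w,\theta(Z))$. Lemma 4 gives $\Phi(v+h)=\mathbb E[G_{v+h}(1+h^\top S+\xi)]$. Therefore

$$
\begin{aligned}
\Phi(v+h)-\Phi(v)-h^\top g(v)
={}&\mathbb E[G_{v+h}-G_v-h^\top\nabla_vG_v]\\
&+\mathbb E[(G_{v+h}-G_v)\,h^\top S]+\mathbb E[G_{v+h}\,\xi].
\end{aligned}
$$

The first term has absolute value at most $L_G\|h\|^2/2$. The second has absolute value at most $L_{G,0}\|h\|^2\,\mathbb E\|S\|\le L_{G,0}\sqrt{\bar I}\,\|h\|^2$.

The third term is $\mathbb E[G_{v+h}\xi^+]-\mathbb E[G_{v+h}\xi^-]$. Both expectations lie between $G_{\min}\mathbb E\xi^-$ and $G_{\max}\mathbb E\xi^-$, so their difference has absolute value at most $\Delta_G(\bar I+\bar J)\|h\|^2/4$. The three bounds sum to $L_\Phi\|h\|^2/2$. ∎

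## C Proof of Theorem 3

### C.1 Upper-Level Stationarity

*Proof of Lemma 1.* Given $Z$, the $B_G$ summands in (5) are independent. Each has mean

$$
\int_0^1\langle\nabla_\theta G(v,\theta_0+\tau d),d\rangle\,d\tau=G(v,\theta(Z))-G(v,\theta_0)
$$

and second moment at most $V_\theta\|d\|^2\le V_\theta B_G$. Hence $\mathbb E[\widehat\delta_G^2\mid Z]\le\Delta_G^2+V_\theta$.

Since $\mathbb ES=0$, the baseline $G(v,\theta_0)$ contributes nothing to the mean of $\widehat g(v)$. Thus $\mathbb E\widehat g(v)=g(v)=\nabla\Phi(v)$. The inequalities $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and $\mathbb E\|S\|^2\le\bar I$ give $\mathbb E\|\widehat g(v)\|^2\le V_\Phi$.

Apply (4) at $v_t$ with $h=-\alpha\widehat g(v_t)$ and take expectations:

$$
\mathbb E\Phi(v_{t+1})\le\mathbb E\Phi(v_t)-\alpha\,\mathbb E\|\nabla\Phi(v_t)\|^2+\frac{\alpha^2L_\Phi V_\Phi}2.
$$

The function $\Phi$ takes values in $[G_{\min},G_{\max}]$, so averaging over $t$ yields

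$$
\mathbb E\|\nabla\Phi(v_{\rm out})\|^2\le\frac{\Delta_G}{\alpha T_o}+\frac{\alpha L_\Phi V_\Phi}2\le\frac{\epsilon_o}2+\frac{\epsilon_o}2.\qquad∎
$$

### C.2 End-to-End Guarantee and Sample Complexity

*Proof of Theorem 3.* Lemma 1 gives the stationarity bound. For the reward and constraint bounds, condition on $v_{\rm out}$ and apply Theorem 2 to the final run. Both $\sqrt{\epsilon_{\rm bias}}$ and $K^{-1/2}$ are at most $\epsilon_\ell$, which gives the stated constants.

It remains to count transitions. There are $T_o+1$ lower-level runs, each of expected cost at most $3Q_\ell$. Each upper-level step also draws $B_G+1\le2+\|d\|^2$ gradient samples. Since $\|d\|\le\eta\sum_{k<K}\|\widehat\omega_k\|$, Lemma 2 gives $\mathbb E\|d\|^2\le\eta^2K^2W^2=\eta_0^2KW^2$. Hence

$$
N_{\rm env}\le3Q_\ell(T_o+1)+2H(2+\eta_0^2KW^2)T_o=\mathcal O(Q_\ell T_o).
$$

By their definitions, $\bar L$ and $\bar V$ are $\mathcal O(Q_\ell)$, so $T_o=\mathcal O(Q_\ell^2\epsilon_o^{-2})$. The smallest admissible $N$ gives $Q_\ell=\mathcal O(\delta_\ell^{-2}\log(e/\delta_\ell))$. Therefore

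$$
N_{\rm env}=\mathcal O(Q_\ell^3\epsilon_o^{-2})=\mathcal O\big(\delta_\ell^{-6}\epsilon_o^{-2}\log^3(e/\delta_\ell)\big).\qquad∎
$$
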